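\documentclass[11pt,a4paper]{article}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hh}{\mathcal H}
\newcommand{\ff}{\mathcal F}
\newcommand{\TT}{\mathcal T}
\newcommand{\JJ}{\mathcal J}
\newcommand{\EE}{\mathcal E}
\newcommand{\la}{\lambda}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

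\title{Discriminating and registering almost every signal\\ with a diffeomorphism invariant dissimilarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Diffeomorphism Invariant Dissimilarity (DID) compares two signals by solving a ridge regression with parameter $\la$. It is $O(\la)$ when the signals differ by a smooth diffeomorphism, and the converse was left open when DID was introduced. We prove the converse for almost every H\"older signal, in any dimension and with any number of channels. More precisely, there is a prevalent set of signals, stable under smooth warping, on which DID is $O(\la)$ if and only if the two signals differ by a regular diffeomorphism. This covers grey-scale images and scalar time series, although the statement is false for smooth signals. The diffeomorphism can moreover be read off the regression. For almost every signal of any finite smoothness, one linear system recovers an arbitrarily large smooth deformation from $N$ pixels, at a rate arbitrarily close to $N^{-1/2}$.
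\end{abstract}

\section{Introduction}

Many learning tasks require comparing images or time series up to a deformation of their domain. The usual approach is to search for the deformation \citep{beg}. This is a non-convex problem, and a discrete version of it is NP-complete \citep{keysers}. The alternative is to compute a quantity which ignores deformations. One must then show that it is \emph{complete}, that is, that it ignores nothing else. The best known results of this kind concern the path signature \citep{hambly,lejan}, which requires a one-dimensional domain and retains only the total increment of a scalar signal.

\citet{did} proposed a dissimilarity $D_\la$, called DID, which is defined in any dimension and has a closed form. They proved that $D_\la(f,f\circ Q)=O(\la)$ for smooth diffeomorphisms $Q$. They also observed that DID separates unrelated images, and that its minimizer highlights corresponding regions. Whether DID is small \emph{only if} a diffeomorphism exists is the question left open in their Sec.~3.1. There is good reason for doubt. DID accesses a signal only through weighted histograms of its values. A grey level is shared by a whole level set, and a histogram does not record where on that set its mass came from.

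The closest earlier idea is due to \citet{hf2011,hf2016}. For families of deformations with a finite-dimensional representation, they showed that weighted histograms turn registration into a linear system, and that they span a subspace which is constant along an orbit. \citet{anderes} estimate a general deformation from quadratic variations, assuming that the undeformed image is an isotropic Gaussian field. \citet{botvinick} identify a diffeomorphism from its pushforwards of finitely many known densities. On the probabilistic side, our starting point is the formula of \citet{bouleau} and \citet{perkins} for the quadratic variation of Brownian local time. We follow \citet{galeati} in using fractional Brownian perturbations to prove that a property of occupation measures is prevalent.

\paragraph{Contributions.}
We prove that DID is a complete invariant on a prevalent subset of each H\"older space $C^a$, $0<a<1$ (Thm.~\ref{thm:main}). The result holds for \emph{all pairs} in this set, and assumes neither injectivity of the signals nor a statistical model. It comes with a gap: when no diffeomorphism exists, $D_\la$ is not $O(\la^\theta)$ for any $\theta$ above a threshold of order $1/m$, where $m$ is the smoothness of the kernel. The proof shows that the fine oscillations of the histograms of a rough signal encode the pointwise product of the weights, and hence the points of the domain.

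We then show that DID solves the registration problem which it was designed to avoid. For almost every signal in $C^r$, for any finite $r$, a sufficiently smooth weight is stably determined by its histogram (Thm.~\ref{thm:stable}). As a consequence, a ratio of two ridge regressions converges to the diffeomorphism at a nearly parametric rate, with no initialization and no smallness assumption (Thm.~\ref{thm:recovery}).

\paragraph{Outline.}
Sec.~\ref{sec:setting} explains the mechanism and fixes the definitions. Sec.~\ref{sec:power} states the completeness theorem and discusses its scope. Sec.~\ref{sec:computing} deals with recovering the diffeomorphism. Proofs are in the appendix.

\section{The dissimilarity and weighted histograms}\label{sec:setting}

\subsection{Informal derivation of the converse}\label{sec:informal}

For a signal $f$ and a weight $h$, the \emph{weighted histogram} $f_*h$ is the signed measure defined by $\int v\dd(f_*h)=\int v(f(x))h(x)\dd x$. Ignoring the mask for now, $D_\la(f,g)=O(\la)$ means that $f_*h=g_*(Sh)$ for some bounded linear operator $S$ on smooth weights. We want to show that $S$ is a change of variables.

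\paragraph{Histograms remember products.}
The local time $L$ of a Brownian path has quadratic variation $4L(y)\dd y$ in the level $y$. Since disjoint time intervals produce unrelated oscillations, one expects the covariation of $f_*h$ and $f_*k$ to be $4f_*(hk)$. The histogram of a product can then be computed from the histograms of the factors, without knowing $f$.

\paragraph{Products remember points.}
If the same holds for $g$, then $g_*(Sh\cdot Sk)$ depends only on $hk$. Moreover $g_*$ is injective, because $g_*q=0$ implies $g_*(q^2)=0$. Hence $Sh\cdot Sk=S1\cdot S(hk)$. Multiplicative functionals are point evaluations, a classical fact which is also exploited in shape matching \citep{nogneng}. So $Sh=S1\cdot(h\circ Q)$, where $Q=S(\id)/S1$.

\paragraph{From Brownian paths to almost every signal.}
A general H\"older signal has no exact scaling, so the covariation need not exist. We will use only its approximations at finite frequency, and ask that they detect whether two products of weights are equal.

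\subsection{Definitions}

Let $X\subset\R^d$ be a bounded open set with Lipschitz boundary. A \emph{signal} is a continuous map $\overline X\to\R^p$, where $d,p\ge1$ are arbitrary. We write $C^r$ for the H\"older space of signals of smoothness $r$, and $\|\cdot\|_t$ for the norm of the real Sobolev space $H^t=H^t(X)$. For a finite signed measure $\nu$ on $\R^p$, set
\[
\widehat\nu(\eta)=\int e^{i\eta\cdot y}\,\nu(\mathrm dy),\qquad
|\nu|_z^2=\int_{\R^p}|\widehat\nu(\eta)|^2(1+|\eta|^2)^{-z}\dd\eta .
\]
As in the analysis of \citet{did}, the kernels $k_X,k_Y$ are Sobolev kernels. Their Reproducing Kernel Hilbert Spaces (RKHS) are $\hh=H^m$ with $m>d/2$ and $\ff=H^z(\R^p)$ with $z>p/2$. We normalize $k_Y$ so that the dual norm of $\ff$ is $|\cdot|_z$. A \emph{mask} is a function $\mu\in C^\infty(\R^d)$ such that $\Omega=\{x\in X:\mu(x)\neq0\}$ is not empty. The choice $\mu=1$ is allowed.

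\begin{definition}[DID, \citealp{did}]
For $\la>0$, a reference signal $f$ and a scene $g$,
\[
D_\la(f,g)=\sup_{\|h\|_m\le1}\ \min_{q\in\hh}\ |f_*(\mu h)-g_*q|_z^2+\la\|q\|_m^2 .
\]
\end{definition}

Let $F_\mu,G:\hh\to\ff$ map $h$ to the kernel embeddings of $f_*(\mu h)$ and of $g_*h$. These operators are compact. The minimum is attained at $q=S_\la h$, and
\begin{equation}\label{eq:closed}
S_\la=(G^*G+\la)^{-1}G^*F_\mu,\qquad D_\la(f,g)=\la\|(GG^*+\la)^{-1/2}F_\mu\|^2 .
\end{equation}

\begin{definition}[Warps]
A \emph{warp} is a $C^1$ diffeomorphism $Q$ from an open set $U\subset X$ onto an open subset of $\Omega$ of full measure. It \emph{matches} $f$ to $g$ if $g=f\circ Q$ on $U$. It is \emph{regular} if
\[
W_Qh=\mathbf 1_U\cdot\big((\mu h)\circ Q\big)\,|\det\nabla Q|
\]
defines a bounded operator on $\hh$.
\end{definition}

The null set leaves room for a copy of the reference which is cut by the border of the scene. A smooth diffeomorphism $Q$ of $\R^d$ restricts to a regular warp if $Q(X)=X$, or if $\supp\mu$ and $Q^{-1}(\supp\mu)$ lie in $X$. If a regular warp matches $f$ to $g$, a change of variables gives
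\begin{equation}\label{eq:invariance}
F_\mu=GW_Q,\qquad\text{and so}\qquad D_\la(f,g)\le\la\|W_Q\|^2 .
\end{equation}
This is the invariance argument of \citet{did}, who also bound $\|W_Q\|$ explicitly.

\begin{definition}[Prevalence, \citealp{hsy}]
A Borel set $\TT\subset C^r$ is \emph{prevalent} if there is a random signal $B$, whose law on $C^r$ is tight, such that for every $f_0\in C^r$ we have $f_0+B\in\TT$ almost surely. A property holds for \emph{almost every} signal in $C^r$ if it holds on a prevalent set.
\end{definition}

This is the standard substitute for full Lebesgue measure in infinite dimension. Prevalent sets are dense and are closed under countable intersections.

\section{Discriminatory power}\label{sec:power}

Ideally, $D_\la(f,g)$ would tend to $0$ with $\la$ only when $g=f\circ Q$. This fails badly. If $f(\overline X)\subset g(\overline X)$, then $\ker G^*\subset\ker F_\mu^*$, and $D_\la(f,g)\to0$ by \eqref{eq:closed} and the compactness of $F_\mu$. The information is therefore in the rate. For smooth signals, even the rate is not enough.

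\begin{example}[Smooth signals are not discriminated]\label{ex:smooth}
Let $X=(0,1)$, $p=1$ and $\mu=1$. Take smooth $f,g$ which coincide near the endpoints, equal $-1$ at the endpoints, and have exactly five critical points, all non-degenerate. Let the successive critical values be $3,0,4,1,5$ for $f$ and $3,1,4,0,5$ for $g$. No homeomorphism $Q$ satisfies $g=f\circ Q$. However, by the inverse function theorem and the Morse lemma, $[0,1]$ is covered by finitely many relatively open intervals on which $f=g\circ P_i$ for a smooth embedding $P_i$, equal to the identity at the two ends. For a subordinate partition of unity $(\chi_i)$, the weight $q=\sum_i(P_i)_*(\chi_ih)$ satisfies $g_*q=f_*h$ and $\|q\|_m\le C\|h\|_m$. Thus $D_\la(f,g)=O(\la)$, and likewise $D_\la(g,f)=O(\la)$, for every $m$.
\end{example}

Our main result says that, among H\"older signals, all such failures disappear once a negligible set of signals is removed.

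\begin{theorem}[Completeness]\label{thm:main}
Let $a\in(0,1)$. There are $b>0$ and a prevalent set $\TT\subset C^a$, stable under $f\mapsto f\circ Q$ for every smooth diffeomorphism $Q$ of $\R^d$ with $Q(X)=X$, such that the following holds as $\la\to0$, for every $m>d/2+1$ and all $f,g\in\TT$.
\begin{enumerate}[(a)]
\item Let $\mu=1$. Then $D_\la(f,g)+D_\la(g,f)=O(\la)$ if and only if $g=f\circ Q$ for a diffeomorphism $Q$ of $X$ onto itself such that $Q$ and $Q^{-1}$ are regular.
\item For any mask, $D_\la(f,g)=O(\la)$ if and only if a regular warp $Q$ matches $f$ to $g$. In this case $D_\la(f,g)/\la\to\|W_Q\|^2$.
\item For any mask, if $D_\la(f,g)=O(\la^\theta)$ for some $\theta>\dfrac{b+d/2+1}{b+m}$, then a warp matches $f$ to $g$.
\end{enumerate}
\end{theorem}

Neither $b$ nor $\TT$ depends on $m$, so the threshold in (c) tends to $0$ as the kernel gets smoother. For a suitable $a$, the set $\TT$ can be taken to contain almost every path of a given fractional Brownian field (Remark~\ref{rem:fbm}). The theorem therefore applies to scalar Brownian paths, which visit a typical value uncountably often. It also has a version for a single value of $\la$.

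\begin{corollary}\label{cor:single}
In the setting of Thm.~\ref{thm:main}, let $\mathcal C\subset\TT$ be compact for the uniform norm, and let $M,\delta>0$. There is $\la_0>0$ with the following property. If $f,g\in\mathcal C$ and $D_\la(f,g)\le M\la$ for one value $\la\le\la_0$, then there is a regular warp $Q$ with $\|W_Q\|^2\le M$ and $\sup_U|g-f\circ Q|\le\delta$.
\end{corollary}

\subsection{Textured and stable signals}

We now describe $\TT$. Throughout, $R$ is a power of two and $\Av_\xi$ denotes the average over $\xi\in[R,2R]^p$. The covariation of Sec.~\ref{sec:informal} is replaced by the signed measure
\[
[\nu,\nu']_R(\mathrm dy)=\Big(\int\phi_R(y-y')\,\nu'(\mathrm dy')\Big)\,\nu(\mathrm dy),
\qquad \phi_R(y)=\Av_\xi\cos(\xi\cdot y).
\]
Given $\sigma>0$ and $n>p/2$, we write $\nu_R\approx\nu_R'$ when $|\nu_R-\nu'_R|_n=O(R^{-\sigma})$ as $R\to\infty$.

\begin{definition}[Textured signal]
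A signal $g$ is \emph{$(\sigma,n)$-textured} if, for all $h,k,q\in\bigcup_{s>d/2}H^s$:
\begin{enumerate}[label=(T\arabic*)]
\item $[g_*h,g_*k]_R\approx[g_*(hk),g_*1]_R$;
\item if $[g_*q,g_*1]_R\approx0$, then $q=0$;
\item if $x\in X$ and $q(x)\ne0$, then $g(x)\in\supp g_*q$.
\end{enumerate}
\end{definition}

\begin{definition}[Stable signal]
A signal $g$ is \emph{$(b,m)$-stable} if there is $C$ such that
\begin{equation}\label{eq:stable}
\|q\|_0\le C\big(N^b|g_*q|_z+N^{-m}\|q\|_m\big)\qquad\text{for all }q\in H^m,\ N\ge1 .
\end{equation}
\end{definition}

\begin{theorem}[Almost every signal is textured]\label{thm:prevalent}
Let $a\in(0,1)$ and $b=\frac{12d\,(d/a+p+1+2z)}{a(1-a)}$. There are $\sigma,n$ such that the set $\TT$ of signals in $C^a$ which are $(\sigma,n)$-textured, and $(b,m)$-stable for every $m>d/2$, is prevalent.
\end{theorem}

In Appendix~\ref{app:main} we deduce Thm.~\ref{thm:main} from this by a deterministic argument. Thm.~\ref{thm:prevalent} is proved in Appendix~\ref{app:prevalent}. The difficulty is that the perturbation $B$ must lie in $C^a$, so an arbitrary $f_0\in C^a$ can dominate it at all small scales. We take $B$ only slightly smoother than $C^a$. The resulting loss is a small power of $R$, which is beaten by the error term in a law of large numbers.

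\subsection{Discussion on the scope of the theorem}

Thm.~\ref{thm:main} restricts both signals, although parts (b) and (c) use only (T1) for the reference. It concerns $a<1$. For $r\ge1$ we prove recovery and separation from any fixed reference in the next section, but we do not know whether DID is complete for all pairs in a prevalent subset of $C^r$. The exponent $b$ has not been optimized, and the constants depend on the signals. Our results are asymptotic and do not prescribe a value of $\la$ for a given quantized image.

\section{Computing the diffeomorphism}\label{sec:computing}

\subsection{Closed form solution}

Applying $W_Q$ to the constant $1$ and to the $d$ coordinate functions gives $Q=W_Q(\id)/W_Q1$ on $U$. This suggests the estimator
\[
Q_\la=S_\la(\id)\,/\,S_\la1 .
\]
Its analysis requires only that the scene be stable, which is typical at every finite smoothness.

\begin{theorem}[Stability and separation]\label{thm:stable}
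For every $r>0$ there is $b=b(d,p,z,r)$ such that the following holds.
\begin{enumerate}[(a)]
\item Almost every $g\in C^r$ is $(b,m)$-stable for all $m\ge b$.
\item Fix any signal $f$ and any mask. For almost every $g\in C^r$ and all $m\ge b$, there is $c>0$ such that $D_\la(f,g)\ge c\,\la^{b/(m+b)}$ for all $\la\in(0,1]$.
\end{enumerate}
\end{theorem}

Part (b) is a theoretical counterpart of the ``random regime'' in the experiments of \citet{did}. A condition linking $m$ to $r$ is necessary in (a). Indeed, let $d=2$, $p=1$ and $g\in H^{m+1}$. For any $\varphi\in C_c^\infty(X)$, the weight $q=\partial_1g\,\partial_2\varphi-\partial_2g\,\partial_1\varphi$ lies in $\hh$ and satisfies $g_*q=0$. In this sense the kernel has to be smoother than the image.

\subsection{Approximate computation}

We state the convergence of $Q_\la$ directly for perturbed operators. This includes the exact operators, as well as quadrature and Nystr\"om approximations.

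\begin{theorem}[Registration by ridge regression]\label{thm:recovery}
Let $g$ be $(b,m)$-stable, and let $f$ be any signal matched to $g$ by a regular warp $Q$. Let $t\in(d/2,m)$ and $A,\tau>0$. There are $C,\la_0>0$ such that the following holds for $\la\le\la_0$. If $\|\widetilde F-F_\mu\|\le A\sqrt\la$ and $\|\widetilde G-G\|\le A\sqrt\la$, then $\widetilde S=(\widetilde G^*\widetilde G+\la)^{-1}\widetilde G^*\widetilde F$ satisfies
\[
\bigg|\frac{\widetilde S(\id)}{\widetilde S1}-Q\bigg|\le C\,\la^{\frac{m-t}{2(m+b)}}
\qquad\text{on }\{x\in U:|W_Q1(x)|\ge\tau\}.
\]
\end{theorem}

\paragraph{On the choice of $\la$.}
Let $x_1,\dots,x_N$ be independent and uniform in $X$, and let $\widetilde F,\widetilde G$ be the Monte Carlo approximations of $F_\mu,G$. They are averages of independent bounded rank-one operators, so their mean squared Hilbert--Schmidt error is $O(1/N)$. With $\la=1/N$, the registration error is
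\[
O_{\mathbb P}\big(N^{-\frac{m-t}{2(m+b)}}\big).
\]
A smooth diffeomorphism as in Sec.~\ref{sec:setting} is regular for every $m$, so the exponent can be made arbitrarily close to $1/2$. The exceptional set of scenes does not depend on $Q$.

\paragraph{Noisy pixels.}
Suppose that all pixel values carry independent additive noise with a common law $\pi$, where $|\widehat\pi(\eta)|\ge c(1+|\eta|)^{-z'}$. Laplace noise of any fixed size is an example. The empirical operators now concentrate around operators $F',G'$ with $F'=G'W_Q$ and $\|G'q\|=|\pi*g_*q|_z\ge c|g_*q|_{z+z'}$. The proof of Thm.~\ref{thm:recovery} applies to $F',G'$ unchanged. The same rate follows, with $b$ computed for $z+z'$ in place of $z$.

\paragraph{Algorithm and computational complexity.}
Let $K_X$, $K_{gg}$ and $K_{gf}$ be the matrices with entries $k_X(x_i,x_j)$, $k_Y(g(x_i),g(x_j))$ and $k_Y(g(x_i),f(x_j))$. Then $\widetilde Sh=\sum_ic_ik_X(x_i,\cdot)$, where
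\[
c=\big(K_{gg}K_X+\la N^2|X|^{-2}I\big)^{-1}K_{gf}\,\big(\mu(x_j)h(x_j)\big)_{j\le N}.
\]
Registration amounts to one linear system with $d+1$ right-hand sides, at a cost of $O(N^3)$.

\appendix
\section*{Appendix}

\section{Background}

We use the following standard facts \citep{adams,runst}. Functions in $H^s(X)$ extend boundedly to $H^s(\R^d)$, polynomials are dense in $H^s(X)$, and $\|q\|_t\le C\|q\|_0^{1-t/m}\|q\|_m^{t/m}$ for $0\le t\le m$. For $s>d/2$, the space $H^s$ is an algebra and an RKHS with a bounded kernel. It embeds compactly in $C(\overline X)$, and a smooth function of finitely many elements of $H^s$ lies in $H^s$. For $s>d/2+1$ it embeds in $C^1$. Since $X$ is Lipschitz, it is the interior of $\overline X$, it satisfies a uniform cone condition, and $|X\triangle(X+x)|\le C|x|$.

We also need two quantitative results. The unit ball of $H^s$ is covered by $\exp(C\delta^{-d/s})$ balls of $L^2$ of radius $\delta$ \citep{birman}. For $0<\alpha<1$, the Fourier transform of $\exp(-|x|^{2\alpha})$ on $\R^d$ is at least $c(1+|\omega|)^{-d-2\alpha}$ \citep{blumenthal}.

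\begin{lemma}\label{lm:interp}
Let $g$ be $(b,m)$-stable. Then $g$ is $(b,m')$-stable for all $m'\ge m$. Moreover, for $0\le t\le m$ and $0<\la\le1$,
\[
\la^{\frac{t+b}{m+b}}\|q\|_t^2\le C\big(|g_*q|_z^2+\la\|q\|_m^2\big).
\]
The same holds with any seminorm of $q$ in place of $|g_*q|_z$, here and in \eqref{eq:stable}.
\end{lemma}
\begin{proof}
By interpolation, $N^{-m}\|q\|_m\le\delta\|q\|_0+C_\delta N^{-m'}\|q\|_{m'}$ for any $\delta>0$, which gives the first claim. Next,
\[
\|q\|_t\le CN^t\big(\|q\|_0+N^{-m}\|q\|_m\big)\le CN^{t+b}\big(|g_*q|_z+N^{-m-b}\|q\|_m\big),
\]
and we take $N^{m+b}=\la^{-1/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminary result on operators preserving histograms}

\begin{lemma}[Rigidity]\label{lm:rigid}
Let $g$ be $(\sigma,n)$-textured and let $f$ satisfy (T1) with the same $\sigma,n$. Let $d/2+1<t\le m$, and let $S:H^m\to H^t$ be a bounded linear operator with $g_*(Sh)=f_*(\mu h)$ for all $h$. Then $S=W_Q$ for a warp $Q$ matching $f$ to $g$, defined on $U=\{x\in X:S1(x)\ne0\}$, and every $Sh$ vanishes on $X\setminus U$.
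\end{lemma}

\begin{proof}
\textbf{Step 1. Multiplicativity.} Applying (T1) to $g$ and then to $f$,
\[
[g_*(Sh\cdot Sk),g_*1]_R\approx[g_*(Sh),g_*(Sk)]_R=[f_*(\mu h),f_*(\mu k)]_R\approx[f_*(\mu^2hk),f_*1]_R .
\]
The right-hand side is the same for the pairs $(h,k)$ and $(hk,1)$. With $u=S1$, property (T2) gives $Sh\cdot Sk=u\cdot S(hk)$. Taking $k=h$ shows that $Sh=0$ outside $U$.

For $x\in U$, the functional $h\mapsto Sh(x)/u(x)$ is continuous, multiplicative and equal to $1$ at $h=1$. On polynomials it is therefore the evaluation at $Q(x)=S(\id)(x)/u(x)$. We have $Q(x)\in\overline X$, since otherwise $|\cdot-Q(x)|^2$ would be an invertible element of $H^m$ sent to $0$. By density,
\[
Sh=u\cdot(h\circ Q)\quad\text{on }U,\qquad\text{for all }h\in H^m .
\]
The map $Q$ is locally in $H^t$, hence $C^1$. Comparing the total masses of $g_*(Sh)$ and $f_*(\mu h)$ gives
\begin{equation}\label{eq:mass}
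Q_*u=\mathbf 1_X\,\mu\dd x .
\end{equation}

\textbf{Step 2. The signals agree.} Let $x\in U$ and let $h$ be smooth with $h(Q(x))=1$. Then $Sh(x)\ne0$, so (T3) gives $g(x)\in\supp f_*(\mu h)\subset f(\overline X\cap\supp h)$. Shrinking $\supp h$ yields $g(x)=f(Q(x))$. In particular, for $q$ supported in $U$, the measure $g_*q$ is the image of $Q_*q$ under $f$. Using (T3) again,
\begin{equation}\label{eq:nokernel}
q\in H^{t-1}\text{ compactly supported in }U\ \text{ and }\ Q_*q=0\quad\Longrightarrow\quad q=0 .
\end{equation}

\textbf{Step 3. The map $Q$ is a warp.} Let $J=|\det\nabla Q|$ and $U'=\{x\in U:J(x)\ne0\}$.

First, $U'$ is dense in $U$. Otherwise $Q$ has constant rank $k<d$ on some open set. Locally, we can complete $k$ components of $Q$ by $d-k$ coordinate functions into a chart $P$ onto a cube, and $Q\circ P^{-1}$ does not depend on the last variable. For a non-zero test function $\varphi$ on the cube, $q=((\partial_d\varphi)\circ P)\,|\det\nabla P|$ contradicts \eqref{eq:nokernel}.

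Second, $Q$ is injective on $U'$. Otherwise it maps two disjoint open sets $U_1,U_2$ diffeomorphically onto one ball. For a non-zero test function $\varphi$ on this ball, $q=(\mathbf 1_{U_1}-\mathbf 1_{U_2})(\varphi\circ Q)J$ contradicts \eqref{eq:nokernel}.

The set $V=Q(U')$ is open and contained in $\overline X$, hence in $X$. By Sard's theorem, $Q(U\setminus U')$ is a null set. The absolutely continuous part of \eqref{eq:mass} then says that $u=(\mu\circ Q)J$ on $U'$, and that $\mu=0$ almost everywhere on $X\setminus V$. The first identity extends to $U$ by continuity. As $u$ does not vanish on $U$, we get $U'=U$ and $V\subset\Omega$. So $Q$ is a warp and $S=W_Q$.
\end{proof}

\subsection{Proof of the theorem and of its corollary}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $\TT$ and $b$ be given by Thm.~\ref{thm:prevalent}.

\textbf{Step 1. Stability of $\TT$ under warping.} Let $f\in\TT$ and $g=f\circ Q$, with $Q$ smooth and $Q(X)=X$. Then $g\in C^a$ and $g_*h=f_*(Lh)$, where $Lh=(h\circ Q^{-1})|\det\nabla Q^{-1}|$ is an isomorphism of every $H^s$. This transfers \eqref{eq:stable} and (T3) to $g$. By (T1) for $f$,
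\[
[g_*h,g_*k]_R\approx[f_*(Lh\cdot Lk),f_*1]_R=[f_*(L1\cdot L(hk)),f_*1]_R ,
\]
which transfers (T1) and (T2).

\textbf{Step 2. Proof of (c).} Choose $t\in(d/2+1,m)$ with $\theta'=(t+b)/(m+b)<\theta$. Let $\|h\|_m\le1$, $\la'\in[\la/2,\la]$ and $q=S_\la h-S_{\la'}h$. Then
\[
|g_*q|_z^2+\la\|q\|_m^2\le4\big(D_\la(f,g)+D_{\la'}(f,g)\big)\le C\la^\theta,
\]
so $\|q\|_t^2\le C\la^{\theta-\theta'}$ by Lemma~\ref{lm:interp}. Summing over dyadic values of $\la$ shows that $S_\la$ converges in norm to an operator $S:H^m\to H^t$. Since $D_\la\to0$, we have $g_*(Sh)=f_*(\mu h)$, and Lemma~\ref{lm:rigid} applies.

\textbf{Step 3. Proof of (b).} One implication is \eqref{eq:invariance}. Conversely, let $D_\la=O(\la)$. By Step 2, $S_\la h\to W_Qh$ in $H^t$ for a matching warp $Q$. As $\|S_\la\|^2\le D_\la/\la$, the convergence also holds weakly in $\hh$, and $\|W_Q\|^2\le\liminf D_\la/\la$. So $Q$ is regular, and the limit follows from \eqref{eq:invariance}. Since $G$ is injective, all regular matching warps have the same operator $W_Q$.

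\textbf{Step 4. Proof of (a).} Again one implication is \eqref{eq:invariance}. For the other, Step 3 gives regular warps $Q,Q'$, as in Lemma~\ref{lm:rigid}, matching $f$ to $g$ and $g$ to $f$. The maps $f_*,g_*$ are injective on $\hh$, so $W_QW_{Q'}=W_{Q'}W_Q=I$. The constant $1$ is in the range of both operators, so both warps are defined on all of $X$. Applying $W_{Q'}W_Q=I$ to $1$ and to $\id$ gives $Q\circ Q'=\id$. Hence $Q$ is onto $X$ and $Q'=Q^{-1}$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:single}]
Otherwise there are counterexamples $(f_i,g_i,\la_i)$ with $\la_i\to0$, and we may assume that $f_i\to f$ and $g_i\to g$ in $\mathcal C$. The ratio $D_\la/\la$ is non-increasing in $\la$ by definition, and continuous in the signals by \eqref{eq:closed}. So $D_\la(f,g)\le M\la$ for every $\la$. By Thm.~\ref{thm:main}(b), a regular warp $Q$ with $\|W_Q\|^2\le M$ matches $f$ to $g$. Then $\sup_U|g_i-f_i\circ Q|\to0$, a contradiction.
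\end{proof}

\section{Proof of Theorem~\ref{thm:prevalent}}\label{app:prevalent}

Set
\[
\gamma=\frac{a(1-a)}6,\qquad n=\frac da+p+1,\qquad\kappa=\frac{d+2}a,\qquad j=\Big\lceil\frac{2n}\gamma\Big\rceil .
\]
Choose $\alpha>a$ so close to $a$ that
\begin{equation}\label{eq:alpha}
\alpha\le\frac{1+a}2\qquad\text{and}\qquad\epsilon:=(d+2)\Big(\frac1a-\frac1\alpha\Big)<\frac\gamma{2\kappa j}.
\end{equation}
Since $\kappa\ge3$, we have $\epsilon<\gamma/6$. Put $\beta=d/\alpha$, $\sigma=\beta+\gamma$ and $\ell=R^{-1/\alpha}$, so that $R^\beta=\ell^{-d}$.

Let $B$ have $p$ independent components, each a fractional Brownian field on $\R^d$ whose increments have variance $|x-x'|^{2\alpha}$. Its paths lie in $C^{a'}$ for $a<a'<\alpha$, so its law on $C^a$ is tight. Fix $f_0\in C^a$, extended to an $a$-H\"older map on $\R^d$, and let $f=f_0+B$. Define
\[
T_R(x,x')=R^\beta\phi_R\big(f(x)-f(x')\big),\qquad K_R=\E\,T_R,\qquad w_R(x)=\int_XK_R(x,x')\dd x' .
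\]
With $e_\xi(x)=\exp(-|\xi|^2|x|^{2\alpha}/2)$, we have
\begin{equation}\label{eq:K}
K_R(x,x')=\ell^{-d}\Av_\xi\Big[e_\xi(x-x')\cos\big(\xi\cdot(f_0(x)-f_0(x'))\big)\Big].
\end{equation}
Hence $|K_R(x,x')|\le\ell^{-d}\exp(-|(x-x')/\ell|^{2\alpha}/2)$, and the deterministic functions $w_R$ are uniformly bounded. We first control $T_R-K_R$, and then bound $K_R$ from below.

\subsection{A law of large numbers}

We need a form of local nondeterminism \citep[compare][]{pitt}.

\begin{lemma}\label{lm:lnd}
Consider at most four points $x_i$, with coefficients $c_i\in\R^p$ summing to zero. Let $I$ be a set of indices such that $|x_i-x_{i'}|\ge\rho$ for $i\in I$, $i'\notin I$. Then $\Var\sum_ic_i\cdot B(x_i)\ge c\,\rho^{2\alpha}|\sum_{i\in I}c_i|^2$.
\end{lemma}
\begin{proof}
By independence and scaling, assume $p=1$ and $\rho=1$. The variance is a constant times $\int|\sum_ic_ie^{i\omega\cdot x_i}|^2|\omega|^{-d-2\alpha}\dd\omega$. Let $\chi_0$ be smooth, supported in the open unit ball, with $\chi_0(0)=1$, and let $\chi=1-\prod_{i\in I}(1-\chi_0(\cdot-x_i))$. Then $\sum_{i\in I}c_i=\sum_ic_i\chi(x_i)$, and $\int|\widehat\chi|^2|\omega|^{d+2\alpha}\dd\omega$ is bounded independently of the points. Conclude by Fourier inversion and the Cauchy--Schwarz inequality.
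\end{proof}

For $s>d/2$, $\eta\in\R^p$ and a deterministic bounded real function $w$, let
\[
\EE_R(\eta,w)=\sup_{\|h\|_s,\|k\|_s\le1}\Big|\iint_{X^2}e^{i\eta\cdot f(x)}\,(T_R-K_R)(x,x')\,(wh)(x)\,(wk)(x')\dd x\dd x'\Big| .
\]

\begin{lemma}\label{lm:lln}
We have $\E\,\EE_R(\eta,w)^2\le C\|w\|_\infty^4(1+|\eta|)^{2\beta+1}R^{-3\gamma}$, with $C$ independent of $R,\eta,w$.
\end{lemma}

\begin{proof}
Assume $\|w\|_\infty=1$. The trivial bound $\EE_R\le CR^\beta$ suffices if $R$ is bounded or if $|\eta|>R/2$. So let $R$ be large and $|\eta|\le R/2$.

\textbf{Step 1. Reduction to four points.} We may replace the cosine in $\phi_R$ by $e^{i\xi\cdot y}$, because the other exponential gives the complex conjugate of the same expression at $-\eta$. Let $k_s$ be the kernel of $H^s$. Bounding the norm of a bilinear form by its Hilbert--Schmidt norm, for any bounded function $M$ we have
\[
\sup_{\|h\|_s,\|k\|_s\le1}\Big|\iint M(x,x')h(x)k(x')\Big|^2\le\int_{X^4}k_s(x_1,x_3)k_s(x_2,x_4)M(x_1,x_2)\overline{M(x_3,x_4)} .
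\]
Take expectations. The factors involving $k_s$, $w$ and $f_0$ are deterministic and bounded, so it is enough to bound $\ell^{-2d}\Av_\xi\Av_{\xi'}\int_{X^4}|\Theta|$, where
\begin{gather*}
\Theta=\E\big[e^{iA_0}(e^{iA}-\E e^{iA})(e^{iA'}-\E e^{iA'})\big],\\
A=\xi\cdot(B(x_1)-B(x_2)),\qquad A'=\xi'\cdot(B(x_4)-B(x_3)),\qquad A_0=\eta\cdot(B(x_1)-B(x_3)).
\end{gather*}
Writing $\langle Z\rangle=\E e^{iZ}=e^{-\Var Z/2}$,
\begin{equation}\label{eq:Theta}
\Theta=\langle A+A'+A_0\rangle-\langle A\rangle\langle A'+A_0\rangle-\langle A'\rangle\big(\langle A+A_0\rangle-\langle A\rangle\langle A_0\rangle\big).
\end{equation}
Let $\ell_1=\ell(\log R)^{1/\alpha}$ and $\ell_2=\ell^{1/2}$, so that $8\ell_1\le\ell_2$. Call two points \emph{close} if their distance is at most $\ell_1$. We use $|\Theta|\le4$ on sets of volume $O(\ell_1^{2d}\ell_2^d)$, which we call \emph{thin}.

\textbf{Step 2. Both pairs $(x_1,x_2)$ and $(x_3,x_4)$ are close.} This region has volume $O(\ell_1^{2d})$, and its part with $|x_1-x_3|\le\ell_2$ is thin. Since $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$, \eqref{eq:Theta} gives $|\Theta|\le|\Cov(A,A')|+2|\Cov(A,A_0)|$. Here
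\begin{align*}
2\Cov(A,A')&=\xi\cdot\xi'\,\big(|x_1-x_3|^{2\alpha}+|x_2-x_4|^{2\alpha}-|x_1-x_4|^{2\alpha}-|x_2-x_3|^{2\alpha}\big),\\
2\Cov(A,A_0)&=\xi\cdot\eta\,\big(|x_1-x_2|^{2\alpha}+|x_1-x_3|^{2\alpha}-|x_2-x_3|^{2\alpha}\big).
\end{align*}
The first bracket is a second difference. For $|x_1-x_3|>\ell_2$ we obtain
\[
|\Theta|\le CR^2\ell_1^2\ell_2^{2\alpha-2}+CR|\eta|\,\ell_1^{\min(2\alpha,1)}\le C(\log R)^{2/\alpha}(1+|\eta|)R^{-(1-\alpha)} .
\]

\textbf{Step 3. One of these pairs is not close.} By symmetry, assume $|x_3-x_4|>\ell_1$. Suppose that, in a combination $Z$, some point has a coefficient of norm at least $R/2$ and is at distance at least $\ell_1/2$ from the other points of $Z$. Then Lemma~\ref{lm:lnd} gives $\langle Z\rangle\le e^{-c\log^2R}$, which is smaller than any power of $R$ and can be neglected. This applies to $A'$. It also applies to $A'+A_0$, since one of $x_3,x_4$ is at distance at least $\ell_1/2$ from $x_1$. Only the first term of \eqref{eq:Theta} remains.

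The coefficients of $x_1,\dots,x_4$ in that term are $\xi+\eta$, $-\xi$, $-\xi'-\eta$ and $\xi'$, all of norm at least $R/2$. It can therefore be neglected unless every point is close to another one. The region where the graph of close pairs is connected has volume $O(\ell_1^{3d})$ and is thin. Otherwise this graph consists of two edges $\{1,i\}$ and $\{2,i'\}$, with $\{i,i'\}=\{3,4\}$. This last region has volume $O(\ell_1^{2d})$, and its part with $|x_1-x_2|\le\ell_2$ is thin. Elsewhere the two edges are at distance at least $\ell_2/2$. The total coefficient of the first edge is $\xi-\xi'$ or $\xi+\xi'+\eta$, and both have norm at least $|\xi-\xi'|$. By Lemma~\ref{lm:lnd},
\[
\Av_\xi\Av_{\xi'}\langle A+A'+A_0\rangle\le\Av_\xi\Av_{\xi'}\exp\big(-c|\xi-\xi'|^2\ell_2^{2\alpha}\big)\le C(R\ell_2^\alpha)^{-p}=CR^{-p/2}.
\]

\textbf{Step 4. Conclusion.} We have $\ell^{-2d}\ell_1^{2d}=(\log R)^{2d/\alpha}$, $\ell_2^d\le R^{-1/2}$ and $1-\alpha\ge(1-a)/2$. The total is therefore at most $C(\log R)^C(1+|\eta|)R^{-(1-a)/2}$, and $3\gamma<(1-a)/2$.
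\end{proof}

\subsection{Lower bounds on the mean}

We extend functions on $X$ by zero, and set
\[
\|\varphi\|_*=\|\varphi\|_0+\sup_{x\ne0}|x|^{-a/2}\|\varphi(\cdot+x)-\varphi\|_{L^2(\R^d)},\qquad
\JJ_R(u)=\iint K_R(x,x')u(x)u(x')\dd x\dd x' .
\]
For $s>d/2$ we have $\|h\|_*\le C\|h\|_s$. Indeed, $h$ has a bounded extension in $H^{a/2}(\R^d)$, and $|X\triangle(X+x)|\le C|x|^a$. The norm $\|\cdot\|_*$ stays finite after multiplication by an $a$-H\"older function.

\begin{lemma}\label{lm:mean}
For all real $u,\varphi\in L^2(X)$ and $\tau\in(0,1]$, with deterministic constants:
\begin{enumerate}[(i)]
\item $\big|\iint K_R(x,x')u(x)\varphi(x')-\int w_Ru\varphi\big|\le CR^{-\gamma}\|u\|_0\|\varphi\|_*$, and the same holds for complex $u$;
\item $\JJ_R(u)\ge0$ and $\big|\int u\varphi\big|\le C\big(R^\epsilon\tau^{-\kappa}\JJ_R(u)\big)^{1/2}\|\varphi\|_0+C\|u\|_0\big(\tau\|\varphi\|_0+R^{-1/2}\|\varphi\|_*\big)$;
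\item both $\JJ_R(\varphi)$ and $\int w_R\varphi^2$ are at least $cR^{-\epsilon}\|\varphi\|_0^2-CR^{-\gamma}\|\varphi\|_*^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The pointwise bound on $K_R$ gives (i) with the factor $\ell^{a/2}\le R^{-\gamma}$.

For (ii), let $\ell'=(\tau/R)^{1/a}\le\ell$, and let $P$ be the projection of $L^2(\R^d)$ onto the frequencies $|\omega|\le1/\ell'$. Put $u_\xi=ue^{i\xi\cdot f_0}$ and $\varphi_\xi=\varphi e^{i\xi\cdot f_0}$. For each $\xi$,
\begin{equation}\label{eq:split}
\Big|\int u\varphi\Big|=\Big|\int u_\xi\overline{\varphi_\xi}\Big|\le\|Pu_\xi\|_{L^2}\|\varphi\|_0+\|u\|_0\|(I-P)\varphi_\xi\|_{L^2}.
\end{equation}
By scaling and the bound of \citet{blumenthal}, $\ell^{-d}\widehat{e_\xi}(\omega)\ge c(1+\ell|\omega|)^{-d-2}$. So \eqref{eq:K} gives
\[
\JJ_R(u)=(2\pi)^{-d}\Av_\xi\int\ell^{-d}\,\widehat{e_\xi}\,|\widehat{u_\xi}|^2\dd\omega\ge c(\ell'/\ell)^{d+2}\Av_\xi\|Pu_\xi\|_{L^2}^2,
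\]
where $(\ell/\ell')^{d+2}=R^\epsilon\tau^{-\kappa}$. Next, the average of $|e^{i\omega\cdot x}-1|^2$ over $|x|\le\ell'$ is bounded below when $|\omega|\ge1/\ell'$. Hence
\[
\|(I-P)\varphi_\xi\|_{L^2}\le C\sup_{|x|\le\ell'}\|\varphi_\xi(\cdot+x)-\varphi_\xi\|_{L^2}\le CR\,\ell'^{\,a}\|\varphi\|_0+C\ell'^{\,a/2}\|\varphi\|_* .
\]
Averaging \eqref{eq:split} over $\xi$ proves (ii).

For (iii), apply (ii) with $u=\varphi$ and a small constant $\tau$. This gives $\|\varphi\|_0^2\le CR^\epsilon\JJ_R(\varphi)+CR^{-1}\|\varphi\|_*^2$. The bound on $\int w_R\varphi^2$ follows from (i).
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Thm.~\ref{thm:prevalent}]
\textbf{Step 1. An event of full probability.} Since $2n>2\beta+1+p$, Lemma~\ref{lm:lln} shows that
\[
\sum_RR^{2\gamma}\Big(\int\EE_R(\eta,1)^2(1+|\eta|^2)^{-n}\dd\eta+\EE_R(0,1)^2+\EE_R(0,w_{R^j})^2\Big)
\]
has finite mean. We work on the event where this sum is finite for every rational $s>d/2$. Constants may now depend on the sample and on $s$.

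The Fourier transform of $R^\beta[f_*h,f_*k]_R$ at $\eta$ is $\iint e^{i\eta\cdot f(x)}T_R(x,x')h(x)k(x')$. Together with Lemma~\ref{lm:mean}(i), this gives
\begin{equation}\label{eq:bracket}
\big|R^\beta[f_*h,f_*k]_R-f_*(w_Rhk)\big|_n\le CR^{-\gamma}\|h\|_s\|k\|_s .
\end{equation}
Comparing the pairs $(h,k)$ and $(hk,1)$ proves (T1). We also record that, for real $u$ and $z'\in\{z,n\}$,
\begin{equation}\label{eq:energy}
\iint T_R(x,x')u(x)u(x')=R^\beta\Av_\xi|\widehat{f_*u}(\xi)|^2\le CR^{\beta+2z'}|f_*u|_{z'}^2 .
\end{equation}

\textbf{Step 2. Property (T3).} Suppose that $f(x)\notin\supp f_*q$. Choose a real $v\in C_c^\infty(\R^p)$ with $v(f(x))\ne0$ and $v\cdot f_*q=0$. Then $v^2\cdot[f_*q,f_*q]_R=0$. Testing \eqref{eq:bracket} against $v^2$ gives $\int w_R\varphi^2=O(R^{-\gamma})$ for $\varphi=q\cdot(v\circ f)$. As $\|\varphi\|_*<\infty$ and $\epsilon<\gamma$, Lemma~\ref{lm:mean}(iii) forces $\varphi=0$. So $q(x)=0$.

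\textbf{Step 3. Property (T2).} Here we use two frequencies, $R^j$ and $R$. Suppose that $[f_*q,f_*1]_R\approx0$, and let $u_R=w_{R^j}q$. Then \eqref{eq:bracket} at frequency $R^j$ gives $|f_*u_R|_n=O(R^{-j\gamma})$. By \eqref{eq:energy} at frequency $R$ and the choice of $j$,
\[
\JJ_R(u_R)\le CR^{\beta+2n-2j\gamma}+\EE_R(0,w_{R^j})\|q\|_s^2=O(R^{-\gamma}).
\]
Apply Lemma~\ref{lm:mean}(ii) with $u=u_R$, $\varphi=q$ and $\tau=R^{-\gamma/(2\kappa)}$. Since $\epsilon<\gamma/6$ and $\kappa\ge3$,
\[
\int w_{R^j}q^2=O\big(R^{-\gamma/6}+R^{-\gamma/(2\kappa)}+R^{-1/2}\big)=O\big(R^{-\gamma/(2\kappa)}\big).
\]
By Lemma~\ref{lm:mean}(iii), the left-hand side is at least $cR^{-j\epsilon}\|q\|_0^2-O(R^{-j\gamma})$. Since $j\epsilon<\gamma/(2\kappa)$, we get $q=0$.

\textbf{Step 4. Stability.} Let $s\in(d/2,d]$ be rational. Lemma~\ref{lm:mean}(iii), the bound on $\EE_R(0,1)$ and \eqref{eq:energy} give
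\[
\|q\|_0^2\le CR^{\epsilon+\beta+2z}|f_*q|_z^2+CR^{\epsilon-\gamma}\|q\|_s^2\le CR^{n+2z}|f_*q|_z^2+CR^{-\gamma/2}\|q\|_s^2 .
\]
Taking $R$ comparable to $N^{4s/\gamma}$ proves $(b,s)$-stability with $b=2d(n+2z)/\gamma$, which is the announced value. By Lemma~\ref{lm:interp}, $f$ is $(b,m)$-stable for every $m>d/2$. Thus $f_0+B\in\TT$ almost surely.

\textbf{Step 5. The set $\TT$ is Borel.} It suffices to consider rational $s$ and $m$. All the quantities involved are continuous under uniform convergence of the signal and of the weights. By the uniform boundedness principle, (T1) on $H^s$ is equivalent to a bound $CR^{-\sigma}\|h\|_s\|k\|_s$ for some integer $C$. So (T1) on $H^s$ and \eqref{eq:stable} define countable unions of closed sets.

Property (T2) fails exactly when, for some $s$ and some integer $C$, there is $q$ with $\|q\|_s\le C$, $\|q\|_0\ge1$ and $|[g_*q,g_*1]_R|_n\le CR^{-\sigma}$ for all $R$. Property (T3) fails exactly when, for some $s$, $C$ and some $v$ in a fixed countable family of bump functions, there is $q$ with $\|q\|_s\le C$, $\|q\cdot(v\circ g)\|_0\ge1$ and $v\cdot g_*q=0$. Closed balls of $H^s$ are compact in $C(\overline X)$, so each of these conditions defines a closed set of signals $g$.
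\end{proof}

\begin{remark}\label{rem:fbm}
Given any $\alpha\in(0,1)$, condition \eqref{eq:alpha} holds for $a<\alpha$ close enough to $\alpha$. Taking $f_0=0$, the corresponding set $\TT$ contains almost every path of the fractional Brownian field of index $\alpha$.
\end{remark}

\section{Proof of Theorem~\ref{thm:stable}}

We combine a small ball estimate with a union bound over a net, as is usual for the smallest singular value of a random matrix \citep{rudelson}. To make the problem linear, we use only a polynomially small part of the random perturbation.

\begin{proof}
Let $a=\min(r,1)/2$. Let $B$ have $p$ independent centered stationary Gaussian components with spectral density $(1+|\omega|^2)^{-r-1-d/2}$. Its $C^{r+1/2}$ norm on $\overline X$ has finite mean, so its law on $C^r$ is tight. Fix a smooth $\chi\ge0$, supported in the open unit ball, with $\chi(0)=1$. For a finite signed measure $\pi$ and $0<\rho\le1$, the Cauchy--Schwarz inequality in Fourier space gives
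\begin{equation}\label{eq:sd}
\Big(\Var\int B_1\dd\pi\Big)^{1/2}\ge c\,\rho^{r+1}\Big|\int\chi\Big(\frac{x-x_0}\rho\Big)\pi(\mathrm dx)\Big| .
\end{equation}
Fix $g_0\in C^r$, and let $g=g_0+B$ and $\nu=f_*(\mu^2)\ne0$. We will prove that, almost surely, \eqref{eq:stable} holds with $m=b$ and with $|g_*q|_z$ replaced by the smaller seminorm
\[
\mathsf d(q)=\inf_{t\in\R}|g_*q-t\nu|_z .
\]
This property defines a countable union of closed sets of signals, which is then prevalent.

Let $N$ be a large power of two, and define the following powers of $N$:
\[
\rho=N^{-d-2},\quad\Delta=\frac{\rho^{d+r+1}}N,\quad L=N^{2d+1},\quad\delta=\frac\Delta{NL},\quad
\rho_1=\Big(\frac\delta N\Big)^{1/a},\quad\varsigma=\frac{\rho_1^{d+r+1}}L,\quad\varepsilon=\frac{\varsigma\delta}{N^3}.
\]
Define $b$ by $N^{1-b}=\varepsilon\varsigma\delta^{z+1}$. It does not depend on $N$, and $b\ge d+1$. The set
\[
\mathcal K_N=\{(q,t):\|q\|_0=1,\ \|q\|_b\le N^b,\ |t|\le N\}
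\]
contains an $N^{-b}$-net for the metric of $L^2\times\R$ with at most $\exp(CN^{2d})$ points, by the bound of \citet{birman}. Let $\mathcal A_N$ be the event that, for each $(q,t)$ in this net, there is $v:\R\to\R$ with
\[
\|v\|_{C^{\lceil z\rceil}}\le1\qquad\text{and}\qquad\Big|\int v(y_1)\,(g_*q-t\nu)(\mathrm dy)\Big|>N^{1-b}.
\]

\textbf{Step 1. Splitting the noise.} To estimate $\mathbb P(\mathcal A_N)$, write $B_1=\sqrt{1-\varepsilon^2}\,B'+\varepsilon B''$ with independent copies $B',B''$ of $B_1$. The first component of $g$ is then $\bar g+\varepsilon B''$, where $\bar g$ is independent of $B''$. Each of the following fails with probability $O(1/N)$:
\begin{enumerate}[(i)]
\item $\|\bar g\|_{C^a}\le N$;
\item $|\bar g(x)-\bar g(x')|\ge\Delta$ for all neighbours $x,x'\in X$ in the grid $\frac\rho{4\sqrt d}\mathbb Z^d$;
\item $\|B''\|_\infty\le N$.
\end{enumerate}
For (i) and (iii) this is Markov's inequality. For (ii), there are $O(\rho^{-d})$ pairs, and by \eqref{eq:sd} each fails with probability $O(\Delta\rho^{-r-1})$. We condition on $\bar g$ satisfying (i) and (ii).

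\textbf{Step 2. Many non-degenerate measurements.} Fix $(q,t)$ in the net. By interpolation $\|q\|_{d+1}\le CN^{d+1}$, so $q$ is $CN^{d+1}$-Lipschitz. By the cone condition, $X$ contains a ball of radius $\rho$ on which $q$ has constant sign and $|q|\ge c$. The concentric ball of radius $\rho/2$ contains two neighbours of the grid. By (ii) and the intermediate value theorem, it contains points $x_1,\dots,x_L$ whose values $\bar g(x_i)$ are $4\delta$-separated.

Fix $v_0\in C_c^\infty(-2,2)$ with $v_0'=1$ on $[-1,1]$, and set
\[
v_i(y)=\delta\,v_0\Big(\frac{y-\bar g(x_i)}\delta\Big),\qquad Z_i=\int_Xq\,v_i'(\bar g)\,B''\dd x,\qquad1\le i\le L .
\]
On the ball of radius $\rho_1$ around $x_i$, (i) gives $|\bar g-\bar g(x_i)|\le\delta$. There, $v_i'(\bar g)=1$ and $v'_{i'}(\bar g)=0$ for $i'\ne i$. A unit vector $e\in\R^L$ has a coordinate with $|e_i|\ge L^{-1/2}$. Applying \eqref{eq:sd} on the corresponding ball,
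\[
\Var(e\cdot Z)^{1/2}\ge cL^{-1/2}\rho_1^{d+r+1}\ge\varsigma .
\]
The Gaussian vector $Z$ therefore has density at most $(2\pi\varsigma^2)^{-L/2}$. It lies in a given cube of side $\varsigma$ with probability at most $2^{-L}$.

\textbf{Step 3. Union bound.} Under (iii), Taylor's formula gives
\[
\int v_i(y_1)\,(g_*q-t\nu)(\mathrm dy)=M_i+\varepsilon Z_i+O(\varepsilon^2N^2/\delta),
\]
where $M_i$ does not depend on $B''$ and $\varepsilon^2N^2/\delta=\varepsilon\varsigma/N$. By Step 2, outside an event of probability $\exp(CN^{2d})\,2^{-L}$, we have $\max_i|M_i+\varepsilon Z_i|>\varepsilon\varsigma/2$ at every point of the net. Under (iii), one of the integrals then exceeds $\varepsilon\varsigma/4$ in absolute value. For large $N$, the function $4\delta^{z+1}v_i$ has $C^{\lceil z\rceil}$ norm at most $1$, so $\mathcal A_N$ holds. Thus $\mathbb P(\mathcal A_N)\ge1-C/N$. By the Borel--Cantelli lemma, almost surely $\mathcal A_N$ holds for all large powers of two.

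\textbf{Step 4. Conclusion.} All the measures $g_*q-t\nu$ are supported in one compact set. Multiplying $v(y_1)$ by a fixed cutoff, we get $|g_*q-t\nu|_z\ge cN^{1-b}$ on the net, with $c>0$ independent of $N$. Hence $|g_*q-t\nu|_z\ge cN^{1-b}-CN^{-b}\ge N^{-b}$ on $\mathcal K_N$ for large $N$. The same bound is trivial when $\|q\|_0=1$ and $|t|>N$. By homogeneity, every $q\in H^b$ satisfies
\[
\|q\|_0\le N^b\,\mathsf d(q)+N^{-b}\|q\|_b
\]
for all large powers of two, and so for all $N\ge1$ up to a constant. Lemma~\ref{lm:interp} now gives (a).

For (b), take $h=\mu/\|\mu\|_m$ and $q=S_\la h$. Then $\mathsf d(q)^2+\la\|q\|_m^2\le D_\la(f,g)$, and Lemma~\ref{lm:interp} gives $\|q\|_0^2\le C\la^{-b/(m+b)}D_\la(f,g)$. Therefore
\[
0<|f_*(\mu h)|_z^2\le2D_\la(f,g)+C\|q\|_0^2\le C\la^{-b/(m+b)}D_\la(f,g).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:recovery}}

Given stability, the argument is the classical one for Tikhonov regularization \citep{cheng}.

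\begin{proof}
Let $\|h\|_m\le1$, $q=W_Qh$ and $\widetilde q=\widetilde Sh$. Since $F_\mu h=Gq$, the minimality of $\widetilde q$ gives
\[
\|\widetilde Fh-\widetilde G\widetilde q\|^2+\la\|\widetilde q\|_m^2\le\|\widetilde Fh-\widetilde Gq\|^2+\la\|q\|_m^2\le C\la .
\]
So $\|\widetilde q\|_m\le C$, and
\[
|g_*(\widetilde q-q)|_z=\|G\widetilde q-F_\mu h\|\le\|\widetilde G\widetilde q-\widetilde Fh\|+A\sqrt\la\,(\|\widetilde q\|_m+1)\le C\sqrt\la .
\]
By Lemma~\ref{lm:interp}, $\|\widetilde q-q\|_\infty\le C\|\widetilde q-q\|_t\le C\la^{\frac{m-t}{2(m+b)}}$. We apply this to the constant $1$ and to the coordinate functions. For small $\la$, we have $|\widetilde S1|\ge\tau/2$ wherever $|W_Q1|\ge\tau$. The claim follows from $Q=W_Q(\id)/W_Q1$.
\end{proof}

\end{document}
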